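\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TAP}{\mathrm{TAP}}

\title{The Worst-Case Error of the TAP Free Energy for Tempered Posteriors in High-Dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Thouless--Anderson--Palmer (TAP) free energy is a variational formula for the log-evidence of a high-dimensional Bayesian model. Yu and Liu (2025) proved it for linear regression with Gaussian design and a spherical prior at every correctly specified noise level. We ask how much of this survives when the prior is correct but the likelihood is raised to a power $t$. For the spherical prior the formula holds for every $t>0$. For compactly supported i.i.d.\ priors, $t=1$ is the only power at which it holds for all priors and all sampling ratios $\alpha$. For $\alpha<1$ and $t\ge1$, its worst-case asymptotic error over these priors is exactly $\frac12(t-1-\ln t)$ per observation, the relative entropy between the true and the working noise laws. For $t<1$ and $\alpha$ small enough depending on $t$, the worst-case error is within universal constant factors of $(1-t)^2$. In the latter regime we also construct two-point priors for which the heated posterior breaks replica symmetry.
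\end{abstract}

\section{INTRODUCTION}

Variational inference replaces the integral that normalizes a posterior by an optimization problem. In linear regression with comparable numbers of observations and features, the naive mean-field objective has an error of leading order. The TAP free energy \citep{tap} adds an Onsager correction that is meant to remove this error, and \citet{krzakala} proposed its form for linear regression. The resulting functional need not be concave, so its global maximum could exceed the true free energy.

For the uniform prior on a sphere, \citet{qiusen} excluded this possibility at high noise, and \citet{yuliu} excluded it at every noise level. These results concern the Bayes-optimal model, in which the posterior uses the noise variance that generated the data. In practice the two are often different. The variance may be misjudged, or the likelihood may be tempered on purpose \citep{grunwald}. We therefore ask:
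\begin{quote}
\emph{How large can the error of the TAP formula be when the prior is right and the temperature is wrong?}
\end{quote}

To state the problem, let
\begin{align}\label{model}
y=X\beta_0+\sqrt{\Delta_*}\,z,\qquad \beta_0\sim\Pi,\quad z\sim\mathcal N(0,I_N),
\end{align}
where $X\in\R^{N\times p}$ is a Gaussian design. The statistician knows the prior $\Pi$ and uses a working variance $\Delta$. The posterior and the free energy are
\begin{align}\label{posterior}
\frac{1}{Z_\Delta(y)}e^{-\frac1{2\Delta}\|y-X\beta\|^2}\,\Pi(d\beta),\qquad F_p=\frac1p\ln Z_\Delta(y).
\end{align}
Thus the true likelihood is raised to the power $t:=\Delta_*/\Delta$. We call the posterior \emph{cold} if $t>1$ and \emph{hot} if $t<1$. The case $t=1$ is the Nishimori line of spin glass theory.

The closest earlier results are on that line. \citet{liuyu} sharpened the spherical formula to an error of $O_P(1/p)$. For compactly supported i.i.d.\ priors, \citet{celentano} showed under a nondegeneracy condition that a \emph{local} optimum of the TAP functional has the right value. Off the line, \citet{bcps} computed the free energy for a Gaussian working prior and a log-concave likelihood, and the replica analysis of \citet{tanaka} predicts that replica symmetry can fail for cold posteriors with binary priors. \citet{yuliu} expected their Gaussian--spherical equivalence to break down under a mismatched prior. We know of no earlier bounds on the worst-case TAP error under tempering.

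In this work we show that the spherical formula extends to every $t>0$, and that the corresponding extension to i.i.d.\ priors is false for every $t\ne1$. For $N/p\to\alpha<1$ we determine the worst-case error on the cold side exactly. One might hope that overestimating the noise is harmless, but for small $\alpha$ the formula also fails on the hot side, and we determine the order of the error there. In that regime the posterior itself can lose replica symmetry. This resembles the inverse freezing studied in physics \citep{schupper}, and it contrasts with the overlap concentration known for suitably perturbed Bayes-optimal posteriors \citep{bp}.

Two of our tools have precedents. We bound the TAP maximum from above by integrating Gordon's inequality over the response. The resulting estimate compares weighted Wills functionals, for which \citet{mourtada} proved a comparison of Slepian type; \citet{celentano} applied Gordon's inequality to the TAP functional without this integration. The bound from below is a regression analogue of a theorem of \citet{belius}. Our proof of it combines equidistant replicas, as in \citet{subag} and \citet{qiusen}, with the method of types, whose use was suggested by \citet{yuliu}. Extracting such replicas by Ramsey's theorem is also a known device.

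Section 2 fixes the notation and states the results that we quote. Section 3 contains the theorems, Section 4 proves those on i.i.d.\ priors, and Section 5 lists what remains open. The spherical prior is treated in Appendix~\ref{app}.

\section{PRELIMINARIES}

Throughout, $N=\lfloor\alpha p\rfloor$, the entries of $X$ are i.i.d.\ $\mathcal N(0,1/N)$, and $X,\beta_0,z$ are independent. The parameters $\alpha,\Delta,\Delta_*>0$ are fixed as $p\to\infty$, and ``with high probability'' refers to this limit. Matrix norms are operator norms, and $X_J$ is the submatrix with columns in $J$. We write $D(\cdot\|\cdot)$ for relative entropy and set
\[
\kappa(t):=t-1-\ln t,\qquad\text{so that}\qquad D\big(\mathcal N(0,\Delta_*)\,\|\,\mathcal N(0,\Delta)\big)=\tfrac12\kappa(t).
\]

\subsection{TAP Free Energy}

Unless the prior is said to be spherical, $\Pi=P_0^{\otimes p}$, where $P_0$ has compact support and does not depend on $p$. For a product measure $Q$ on $\R^p$, let $a_Q$ be its mean and $v_Q:=\E_Q\|\beta-a_Q\|^2$. The TAP functional \citep{krzakala,celentano} and its maximum are
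\begin{align}\label{tap}
f_{\TAP}(Q):=-\frac{\|y-Xa_Q\|^2}{2\Delta p}-\frac N{2p}\ln\Big(1+\frac{v_Q}{N\Delta}\Big)-\frac1pD(Q\|\Pi),\qquad F_{\TAP}:=\sup_Qf_{\TAP}(Q).
\end{align}
As in \citet{yuliu}, no Plefka condition is imposed. The functional depends on $Q$ only through the triple $(a_Q,v_Q,D(Q\|\Pi))$, so the supremum may be taken over a fixed countable family. To display the dependence on the response and the working variance, we write $T_\Delta(y):=pF_{\TAP}$.

The worst-case error per observation is
\begin{align}
\mathcal E(\alpha,t):=\sup_{P_0}\ \limsup_{p\to\infty}\ \frac1\alpha\,\E|F_{\TAP}-F_p|,
\end{align}
where $P_0$ ranges over compactly supported laws. Rescaling $P_0$ shows that it depends on $(\Delta,\Delta_*)$ only through $t$.

\subsection{RS Formula}

Let $i(\gamma)$ be the mutual information between $S\sim P_0$ and $\sqrt\gamma S+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $S$. Put $\phi(\gamma):=i(\gamma)-\frac\alpha2\ln\gamma$. We use the replica symmetric (RS) formula only on the Nishimori line.

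\begin{lemma}[\citealp{bkmmz}; see also \citealp{reeves}]\label{rs}
If $P_0$ has finite support with at least two points and $\Delta=\Delta_*$, then
\[
\lim_{p\to\infty}\E F_p=\frac\alpha2\ln\Delta-\min_{\gamma>0}\Big\{\phi(\gamma)+\frac\alpha2\gamma\Delta\Big\}.
\]
\end{lemma}

This is the formula used by \citet{yuliu}, written in the variable $\gamma=\alpha/(\alpha\Delta+E)$.

\subsection{Facts about Gaussian Matrices}

The singular values of a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+r$ of $\sqrt{n_1}$ with probability at least $1-2e^{-r^2/2}$ \citep{vershynin}. We also need a special case of the Gaussian min-max theorem.

\begin{lemma}[\citealp{gordon}]\label{gordon}
Let $G\in\R^{N\times p}$, $g\in\R^N$, $h\in\R^p$ and $\xi\in\R$ have independent standard normal entries. Let $a_1,\dots,a_n\in\R^p$ have common norm $R$, and fix $c_1,\dots,c_n\in\R$ and $y\in\R^N$. Then $\min_i\{\|Ga_i-y\|+c_i\}+R\xi$ stochastically dominates $\|Rg-y\|+\min_i\{h^\top a_i+c_i\}$.
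\end{lemma}

\begin{lemma}[\citealp{kashin}]\label{kashin}
Let $\alpha<\alpha'<1$, and let $J$ be a set of $\lceil\alpha'p\rceil$ coordinates independent of $X$. With high probability, every $e\in\R^N$ equals $X_Jw$ for some $w$ with $\|w\|_\infty\le C(\alpha,\alpha')\|e\|/\sqrt p$.
\end{lemma}

This is the dual form of Kashin's theorem. That theorem gives $\|x\|_1\ge c\sqrt p\|x\|$ on the uniformly random row space of $X_J$, and the singular value bound gives $\|X_J^\top r\|\ge c\|r\|$.

\section{MAIN RESULTS}

\begin{theorem}\label{main}
Let $\alpha,t>0$.
\begin{enumerate}
\item[(a)] We always have $\mathcal E(\alpha,t)\le\frac12\kappa(t)$. If $t<1$, we also have $\mathcal E(\alpha,t)\le2(1-t)^2$.
\item[(b)] If $\alpha<1$ and $t\ge1$, then
\[
\mathcal E(\alpha,t)=\tfrac12(t-1-\ln t).
\]
\item[(c)] If $t<1$, there is $\alpha_0(t)>0$ such that $\mathcal E(\alpha,t)\ge(1-t)^2/100$ for all $\alpha<\alpha_0(t)$.
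\end{enumerate}
\end{theorem}

\begin{proof}
Since $|x|=x+2(-x)_+$, Lemmas~\ref{upper} and~\ref{types} give $\mathcal E\le\kappa(t)/2$, and also $\mathcal E\le1-t$ when $t<1$. Now $1-t\le2(1-t)^2$ for $t\le\frac12$, and $\kappa(t)\le(1-t)^2$ for $\frac12\le t\le1$. This proves (a). The lower bounds in (b) and (c) are Lemmas~\ref{cold} and~\ref{hot}.
\end{proof}

\begin{corollary}
Fix $\Delta,\Delta_*>0$. Then $\E|F_{\TAP}-F_p|\to0$ for every $\alpha>0$ and every compactly supported $P_0$ if and only if $\Delta=\Delta_*$.
\end{corollary}

The next theorem concerns the posterior itself. Let $\langle\cdot\rangle$ denote the average over independent samples $\beta^1,\beta^2$ from \eqref{posterior}, and let $R_{12}:=(\beta^1)^\top\beta^2/p$.

\begin{theorem}\label{rsb}
Fix $\Delta>\Delta_*>0$. For every sufficiently small $\alpha$, there are a two-point prior $P_0$ and an open interval containing $\Delta$ such that, for every working variance in that interval,
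\[
\liminf_{p\to\infty}\E\big\langle(R_{12}-\langle R_{12}\rangle)^2\big\rangle>0.
\]
\end{theorem}

Because the conclusion holds on an interval, it is not the coexistence of two phases at an isolated transition. Finally, for the spherical prior the TAP formula is unaffected by tempering.

\begin{theorem}\label{sphere}
Let $\Pi$ be uniform on the sphere of radius $\sqrt p$. For all $\alpha,\Delta,\Delta_*>0$,
\begin{align}\label{sph}
F_p=\sup_{\|a\|^2<p}\Big\{-\frac{\|y-Xa\|^2}{2\Delta p}-\frac\alpha2\ln\Big(1+\frac{1-\|a\|^2/p}{\alpha\Delta}\Big)+\frac12\ln\Big(1-\frac{\|a\|^2}p\Big)\Big\}+o_P(1).
\end{align}
\end{theorem}

\section{PROOF OF THE MAIN RESULTS}

\subsection{Upper Bound on the Global Maximum}

We show that, on average over $X$, the function $y\mapsto(2\pi\Delta)^{-N/2}e^{T_\Delta(y)}$ has total mass $O(\sqrt N)$. It therefore cannot typically be much larger than the true density of the response. Let $\varphi$ be the standard normal density on $\R^p$, and let
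\[
\omega_N:=\int_{\R^N}e^{-\|y\|}dy=2\pi^{N/2}\,\Gamma(N)/\Gamma(N/2).
\]

\begin{lemma}\label{wills}
Let $G$ be a standard Gaussian $N\times p$ matrix. For any countable family $(a_i,w_i)\in\R^p\times\R$ and any $\lambda>0$,
\[
\E\int_{\R^N}\sup_ie^{w_i-\lambda\|y-Ga_i\|}\,dy\le\omega_N\lambda^{-N}\int_{\R^p}\sup_ie^{w_i}\varphi(h-\lambda a_i)\,dh.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that the family is finite. Suppose first that $\|a_i\|=R$ for all $i$. Apply Lemma~\ref{gordon} with $c_i=-w_i/\lambda$ to the decreasing function $x\mapsto e^{-\lambda x}$, and integrate over $y$. Using the symmetry of $h$, we get
\[
e^{\lambda^2R^2/2}\,\E\int\max_ie^{w_i-\lambda\|y-Ga_i\|}dy\le\omega_N\lambda^{-N}\,\E\max_ie^{w_i+\lambda h^\top a_i}.
\]
This is the claim, because $\varphi(h)e^{\lambda h^\top a_i-\lambda^2R^2/2}=\varphi(h-\lambda a_i)$.

In general, apply this case in $\R^{p+1}$ to the vectors $(a_i,R-\delta_i)$, where $\delta_i:=R-\sqrt{R^2-\|a_i\|^2}$. Both integrals are unchanged by a common translation of the vectors, so the inequality also holds for the vectors $(a_i,-\delta_i)$. Let $R\to\infty$, so that $\delta_i\to0$. Fatou's lemma on the left and dominated convergence on the right finish the proof.
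\end{proof}

\begin{lemma}\label{mass}
If $P_0$ is supported in $[-K,K]$ and $N\ge16$, then
\[
\E\int_{\R^N}(2\pi\Delta)^{-N/2}e^{T_\Delta(y)}\,dy\le\sqrt N\,\ln\Big(4+\frac{4K^2p}{N\Delta}\Big).
\]
\end{lemma}

\begin{proof}
Put $G=\sqrt NX$ and $s=N\Delta$. After rescaling $y$ by $\sqrt N$, the integrand becomes
\begin{align}\label{integrand}
\sup_Q\ e^{-D(Q\|\Pi)}\,\big(2\pi(s+v_Q)\big)^{-N/2}\,e^{-\|y-Ga_Q\|^2/(2s)}.
\end{align}
Let $\Lambda$ be the set of $\lambda>0$ with $N/(2s+2K^2p)\le\lambda^2\le2N/s$. Chebyshev's inequality gives $\mathbb P(N/2\le\chi^2_N\le2N)\ge\frac12$. Hence, for $0\le v\le K^2p$,
\[
\int_\Lambda\lambda^{N-1}e^{-\lambda^2(s+v)/2}d\lambda\ge2^{N/2-2}\,\Gamma(N/2)\,(s+v)^{-N/2}\ge\frac{\omega_N}{2\sqrt N}\big(2\pi(s+v)\big)^{-N/2}.
\]
The second step uses $2^{N-2}\Gamma(\frac N2)^2/\Gamma(N)=\frac{\sqrt\pi}2\Gamma(\frac N2)/\Gamma(\frac{N+1}2)\ge N^{-1/2}$. Since $r^2/(2s)+\lambda^2s/2\ge\lambda r$, the expression \eqref{integrand} is at most
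\[
\frac{2\sqrt N}{\omega_N}\int_\Lambda\lambda^{N-1}\sup_Qe^{w_\lambda(Q)-\lambda\|y-Ga_Q\|}\,d\lambda,\qquad w_\lambda(Q):=-D(Q\|\Pi)-\frac{\lambda^2v_Q}2.
\]
By the Gibbs variational principle,
\[
e^{w_\lambda(Q)}\varphi(h-\lambda a_Q)=\exp\big\{\E_Q\ln\varphi(h-\lambda\beta)-D(Q\|\Pi)\big\}\le\int\varphi(h-\lambda\beta)\,\Pi(d\beta).
\]
The right side does not depend on $Q$ and integrates to one over $h$. Lemma~\ref{wills} now bounds the expected integral by $2\sqrt N\int_\Lambda d\lambda/\lambda$, which is the stated quantity.
\end{proof}

\begin{lemma}\label{upper}
We have $\E[T_\Delta(y)-\ln Z_\Delta(y)]\le\frac N2\kappa(t)+O(\ln N)$. If $t<1$, the same expectation is also at most $N(1-t)+O(\ln N)$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the density of $\mathcal N(0,\Delta I_N)$ with respect to $\mathcal N(0,\Delta_*I_N)$, evaluated at $y-X\beta_0$. Under the measure tilted by $\mathcal L$, the response has conditional density $(2\pi\Delta)^{-N/2}Z_\Delta(y)$ given $X$. So $\E[\mathcal L\,e^{T_\Delta(y)}/Z_\Delta(y)]$ equals the left side in Lemma~\ref{mass}. Jensen's inequality and $\E\ln\mathcal L=-\frac N2\kappa(t)$ give the first bound.

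For $t<1$, let $y'=y+\zeta$ with an independent $\zeta\sim\mathcal N(0,(\Delta-\Delta_*)I_N)$. Averaging \eqref{tap} over $\zeta$ for each fixed $Q$, and applying the first bound to the correctly specified data $y'$, we get
\[
\E T_\Delta(y)-\tfrac N2(1-t)\le\E T_\Delta(y')\le\E\ln Z_\Delta(y')+O(\ln N).
\]
Let $a'=\E[\beta_0\mid X,y']$. Jensen's inequality under the posterior given $y'$ yields
\[
\ln Z_\Delta(y)-\ln Z_\Delta(y')\ge\frac{\zeta^\top(y'-Xa')}\Delta-\frac{\|\zeta\|^2}{2\Delta}.
\]
Since $\E[\zeta\mid X,y']=(1-t)(y'-Xa')$, the right side has expectation at least $-\frac N2(1-t)$. The second bound follows.
\end{proof}

\subsection{Lower Bound on the Global Maximum}

\begin{lemma}\label{types}
For every compactly supported $P_0$ and all $\alpha,\Delta,\Delta_*>0$, we have $\E(F_p-F_{\TAP})_+\to0$.
\end{lemma}

\begin{proof}
Let $P_0$ be supported in $[-K,K]$, and suppose first that its support has $n_0<\infty$ points. This part of the argument holds for an arbitrary response $y$.

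Fix $m\ge2$. For points $\beta^1,\dots,\beta^m\in[-K,K]^p$, put $H_{ij}:=\|\beta^i-\beta^j\|^2/(2N\Delta)$. These numbers are bounded uniformly in $p$. Call the tuple \emph{regular} if all $H_{ij}$ with $i\ne j$ lie in one interval $[x,x+m^{-2}]$ with $x\ge0$. By Ramsey's theorem there is an $n$, independent of $p$, such that any $n$ points contain a regular $m$-tuple. By exchangeability, $m$ independent samples from the posterior are regular with probability at least $1/\binom nm$.

Given a tuple, let $\bar\beta$ be its average. Let $Q$ be the product measure whose $j$th factor is the empirical law of $\beta^1_j,\dots,\beta^m_j$, so that $a_Q=\bar\beta$. We have
\[
\sum_i\|y-X\beta^i\|^2=m\|y-X\bar\beta\|^2+\sum_i\|X(\beta^i-\bar\beta)\|^2.
\]
Together with $F_{\TAP}\ge f_{\TAP}(Q)$, this gives
\begin{align}\label{replicas}
e^{mp(F_p-F_{\TAP})}\le\binom nm\int_{\rm regular}e^{mD(Q\|\Pi)}\Big(1+\frac{v_Q}{N\Delta}\Big)^{mN/2}e^{-\frac1{2\Delta}\sum_i\|X(\beta^i-\bar\beta)\|^2}\,d\Pi^{\otimes m}.
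\end{align}

The expectation over $X$ of the last factor is $\det(I+\Theta)^{-N/2}$, where $\Theta$ is the Gram matrix of the vectors $(\beta^i-\bar\beta)/\sqrt{N\Delta}$. If $P$ is the projection orthogonal to the all-ones vector, then $\Theta=-PHP$, and regularity gives $\|\Theta-xP\|\le1/m$. Thus $v_Q/(N\Delta)=\tr\Theta/m\le x+1/m$. Moreover $\Theta$ is positive semidefinite and has $m-1$ eigenvalues that are at least $x-1/m$. Therefore
\[
\frac{(1+v_Q/(N\Delta))^m}{\det(I+\Theta)}\le(2+x)(1+2/m)^{m-1}\le C,
\]
with $C$ independent of $m$ and $p$.

In each coordinate there are at most $(m+1)^{n_0}$ empirical laws, and the law $Q_j$ occurs with probability at most $e^{-mD(Q_j\|P_0)}$. So the expectation of \eqref{replicas} is at most $\binom nmC^{N/2}(m+1)^{n_0p}$. Using $s_+\le\ln(1+e^s)$ and Jensen's inequality,
\[
\limsup_{p\to\infty}\E(F_p-F_{\TAP})_+\le\frac{\frac\alpha2\ln C+n_0\ln(m+1)}m.
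\]
The right side tends to zero as $m\to\infty$.

For general $P_0$, cut $[-K,K]$ into intervals of length at most $\epsilon$, and move the mass of each interval to its conditional mean. Keep $y$ fixed. This changes $\ln Z_\Delta(y)$ by at most $\epsilon\sqrt p\|X\|(\|y\|+K\sqrt p\|X\|)/\Delta$, whose expectation is $O(\epsilon p)$. Any $Q$ for the discrete prior lifts to one for $P_0$, by replacing each atom with $P_0$ conditioned on its interval. The lift has the same mean and relative entropy, and $v_Q$ grows by at most $\epsilon^2p$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\subsection{Cold Posteriors: Attaining the Upper Bound}

We take a uniform prior on a fine grid and set the noise at the threshold for recovery. The planted vector then accounts for the free energy, and cooling increases the cost of its residual. The TAP functional has another state, which interpolates the data and avoids this cost.

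\begin{lemma}\label{cold}
If $\alpha<1$ and $t\ge1$, then $\mathcal E(\alpha,t)\ge\frac12\kappa(t)$.
\end{lemma}

\begin{proof}
Let $P_0$ be uniform on the $M$ points $-1+(2j-1)/M$, $1\le j\le M$. We let $p\to\infty$ first and $M\to\infty$ afterwards. The constants $c,C>0$ depend only on $\alpha$, and $o_M(1)$ tends to zero as $M\to\infty$.

\emph{Step 1: choice of the noise level.}
Every law $Q_0$ on the grid satisfies
\begin{align}\label{dither}
D(Q_0\|P_0)\ge-\tfrac12\ln\big({\rm Var}(Q_0)+M^{-2}\big)-1.
\end{align}
To see this, add an independent uniform variable on $[-1/M,1/M]$ and use the Gaussian bound on differential entropy. Apply \eqref{dither} to the posterior in the scalar channel, whose expected variance is at most $1/\gamma$. Jensen's inequality gives
\begin{align}\label{ilow}
i(\gamma)\ge-\tfrac12\ln(\gamma^{-1}+M^{-2})-1.
\end{align}

Let $\mu$ be the minimum of $\phi$ on $(0,M^2]$, attained at $\gamma_0$. On this interval $\phi(\gamma)\ge\max\{-\frac\alpha2\ln\gamma,\ \frac{1-\alpha}2\ln\gamma-2\}$, while $\phi(1)\le\frac12\ln2$. As $\alpha<1$, it follows that $|\mu|\le C$ and $\gamma_0\le C$. Define $\Delta_*$ by
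\begin{align}\label{threshold}
\ln M+\frac\alpha2(1+\ln\Delta_*)=\mu,
\end{align}
and put $\Delta=\Delta_*/t$. Then $\Delta_*$ has order $M^{-2/\alpha}$, so $M^2\Delta_*\to0$.

\emph{Step 2: the free energy.}
We claim that $\phi(\gamma)+\frac\alpha2\gamma\Delta_*\ge\mu-o_M(1)$ uniformly in $\gamma$. This is clear for $\gamma\le M^2$. For larger $\gamma$, write
\[
\phi(\gamma)+\frac\alpha2\gamma\Delta_*-\mu=\frac\alpha2\kappa(\gamma\Delta_*)-\big(\ln M-i(\gamma)\big).
\]
If $M^2\le\gamma\le M/\sqrt{\Delta_*}$, the first term tends to infinity uniformly, and $\ln M-i(\gamma)\le2$ by \eqref{ilow}. Suppose that $\gamma\ge M/\sqrt{\Delta_*}$. The quantity $\ln M-i(\gamma)$ is the conditional entropy of the scalar input. By rounding the output to the infinite grid, we see that it is at most the entropy of the integer nearest to $M\xi/(2\sqrt\gamma)$. This is $o_M(1)$, and the claim follows.

Lemma~\ref{rs} and \eqref{threshold} now give $\lim_p\frac1p\E\ln Z_{\Delta_*}(y)\le-\ln M-\frac\alpha2+o_M(1)$. Because the prior is uniform and $t\ge1$,
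\[
M^pZ_\Delta(y)=\sum_\beta\Big(e^{-\|y-X\beta\|^2/(2\Delta_*)}\Big)^t\le\big(M^pZ_{\Delta_*}(y)\big)^t.
\]
Therefore
\begin{align}\label{coldF}
\limsup_{p\to\infty}\E F_p\le-\ln M-\frac{\alpha t}2+o_M(1).
\end{align}

\emph{Step 3: a TAP state at an intermediate noise level.}
Let $\delta=M^{-2}$, which exceeds $\Delta_*$ for large $M$. Obtain $y'$ from $y$ by adding independent Gaussian noise of variance $\delta-\Delta_*$. Define
\[
\Psi(Q):=-\frac{D(Q\|\Pi)}p-\frac N{2p}\ln\Big(\delta+\frac{v_Q}N\Big),\qquad U:=\sup_Q\Big\{\Psi(Q)-\frac{\|y'-Xa_Q\|^2}{2\delta p}\Big\}.
\]
Then $pU=T_\delta(y')-\frac N2\ln\delta$. Lemmas~\ref{types} and~\ref{rs}, applied at noise level $\delta$, give
\begin{align}\label{EU}
\liminf_{p\to\infty}\E U\ge-\phi(\gamma_0)-\frac\alpha2\gamma_0\delta=-\mu-o_M(1).
\end{align}

For a grid point $b$, let $\nu_b$ be uniform on the largest set of grid points that is symmetric about $b$. It has mean $b$, and $D(\nu_b\|P_0)=-\ln(1-|b|)$. By convexity, the average of this relative entropy over $b\sim P_0$ is at most $\frac12\int_{-1}^1-\ln(1-|b|)\,db=1$. Testing with $\bigotimes_j\nu_{\beta_{0j}}$ shows that $U\ge-C$ with high probability.

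On this event, choose $Q$ whose value is within $\delta$ of $U$. By \eqref{dither}, concavity of the logarithm and $N\le p$,
\[
\Psi(Q)\le\frac{1-N/p}2\ln\Big(\delta+\frac{v_Q}p\Big)+1\le2.
\]
For large $M$ it follows that $v_Q\ge cp$ and $\|y'-Xa_Q\|^2\le C\delta p$. Hence $\|y-Xa_Q\|\le C\sqrt p/M$ with high probability.

\emph{Step 4: exact interpolation.}
Put $\theta=M^{-1/2}$ and
\[
e:=y-X\beta_0+\frac{1-\theta}\theta(y-Xa_Q).
\]
With high probability $\|e\|\le C\theta\sqrt p$. Also with high probability, at least $(1+2\alpha)p/3$ coordinates satisfy $|\beta_{0j}|\le(1+\alpha)/2$. Lemma~\ref{kashin} provides a vector $w$ supported on these coordinates with $Xw=e$ and $\|w\|_\infty\le C\theta$.

Where $w_j\neq0$, let $Q'_j$ be the mixture with mean $\beta_{0j}+w_j$ of the laws $\nu_b$ at the two neighboring grid points. For large $M$ these points satisfy $1-|b|\ge(1-\alpha)/4$. Elsewhere let $Q'_j=\nu_{\beta_{0j}}$. Then $\sum_jD(Q'_j\|P_0)\le Cp$ with high probability. The product measure $\widetilde Q$ with factors $(1-\theta)Q_j+\theta Q'_j$ satisfies
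\[
Xa_{\widetilde Q}=y,\qquad D(\widetilde Q\|\Pi)\le D(Q\|\Pi)+C\theta p,\qquad v_{\widetilde Q}\le v_Q+4\theta p.
\]
Since $v_Q\ge cp$, we get $\Psi(\widetilde Q)\ge\Psi(Q)-C\theta\ge U-\delta-C\theta$. Since $\Delta\le\delta$, we conclude that with high probability
\[
F_{\TAP}\ge f_{\TAP}(\widetilde Q)\ge\Psi(\widetilde Q)+\frac N{2p}\ln\Delta\ge U+\frac N{2p}\ln\Delta-C\theta.
\]

For fixed $M$, both $F_{\TAP}$ and $U$ are bounded in $L^2$. Indeed, they are bounded above by constants and below by their values at the point mass on $\beta_0$. We may therefore take expectations, and \eqref{EU} and \eqref{threshold} give
\[
\liminf_{p\to\infty}\E F_{\TAP}\ge-\mu+\frac\alpha2\ln\Delta-o_M(1)=-\ln M-\frac\alpha2(1+\ln t)-o_M(1).
\]
Subtracting \eqref{coldF} leaves $\frac\alpha2\kappa(t)-o_M(1)$.
\end{proof}

\subsection{Hot Posteriors: A Two-Point Prior}\label{sechot}

Let $t<1$, and rescale so that $\Delta=1$ and $\Delta_*=t$. Fix $u>0$ with $t+u<1$. For large $L$, consider parameters satisfying
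\begin{align}\label{params}
P_0=(1-\rho)\delta_0+\rho\delta_L,\qquad\ell:=\ln\frac{1-\rho}\rho,\qquad\Big|\ell-\frac{L^2}2\Big|\le1,\qquad\alpha=\frac{\rho L^2}u.
\end{align}
The prior cost $\ell$ of including a true nonzero coefficient then balances the gain in the tempered likelihood. With $\ell=L^2/2$, the ratio $\alpha$ is continuous in $L$ and tends to zero. So every sufficiently small $\alpha$ arises from a large $L$. In this subsection and the next, the constants $c,C$ and the required size of $L$ depend only on $(t,u)$, and can be chosen locally uniformly in $(t,u)$.

Let $S$ be the support of $\beta_0$, let $k=|S|$, and let $g=X^\top z$. With high probability,
\begin{align}\label{good}
\begin{gathered}
k=(1+o(1))\frac{uN}{L^2},\qquad\|z\|^2=(1+o(1))N,\qquad\|X_S^\top X_S-I\|\le\frac{3\sqrt u}L,\\
\sum_{j\in S}|g_j|\le k,\qquad\sum_{j\in S}(-g_j)_+\ge0.39k.
\end{gathered}
\end{align}
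This event depends only on $(S,X_S,z)$. Write each configuration as $\beta=\beta_0-L1_A+L1_B$, where $A\subset S$ and $B\subset S^c$.

\begin{lemma}\label{structure}
Assume \eqref{params} with $L$ large. The following hold with high probability.
\begin{enumerate}
\item[(i)] $\ln Z_1(y)\le-\frac N2(t+u)+CN/L$.
\item[(ii)] The posterior probability that $|B|>b_0:=\lceil N/L^{12}\rceil$ is $o(1)$.
\item[(iii)] If $u\le t/400$, the posterior probability that $-\sum_{j\in A}g_j<k/5$ is $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the event \eqref{good}. Put $r_A:=\sqrt t\,z+LX1_A$. The contribution of $(A,B)$ to $Z_1(y)$ is
\[
W(A,B)=(1-\rho)^p\,e^{-\ell(k-|A|+|B|)}\,e^{-\|r_A-LX1_B\|^2/2}.
\]
Expanding the square gives
\begin{align}\label{WA}
\ln\frac{W(A,\emptyset)}{W(\emptyset,\emptyset)}=-\sqrt t\,L\sum_{j\in A}g_j+\theta_A,\qquad|\theta_A|\le k+\tfrac32\sqrt u\,kL.
\end{align}
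It also gives $\|r_A\|^2\le(t+u+C/L)N\le\tau N$, where $\tau:=(1+t+u)/2<1$.

Let $\E'$ denote expectation over $X_{S^c}$. If $|B|=b$, then $LX1_B\sim\mathcal N(0,x_bI_N)$ with $x_b=L^2b/N$. Using $x/(1+x)\le\ln(1+x)$, we get
\begin{align}\label{WB}
\E'\frac{W(A,B)}{W(A,\emptyset)}=e^{-\ell b}(1+x_b)^{-N/2}\exp\Big\{\frac{\|r_A\|^2x_b}{2(1+x_b)}\Big\}\le e^{-\ell b}(1+x_b)^{-(1-\tau)N/2}.
\end{align}
Since $pe^{-\ell}\le3k/2$, the sum of \eqref{WB} over $B$ is at most $(1+e^{-\ell})^p\le e^{3k/2}$.

There are $2^k$ sets $A$, and $\ln W(\emptyset,\emptyset)\le-\frac N2(t+u)+CN/L$. Thus (i) follows from \eqref{WA} and Markov's inequality.

For (ii), use $Z_1(y)\ge\sum_AW(A,\emptyset)$ and $\binom pb\le(ep/b)^b$. The $\E'$-expectation of the posterior probability of $|B|=b$ is then at most
\[
(5k/b)^b(1+x_b)^{-(1-\tau)N/2}.
\]
This is at most $2^{-b}$ if $b\ge10k$. If $b_0<b<10k$, then $x_b\le11$, so $\ln(1+x_b)\ge x_b/12$. The bound is then at most $(CL^{10}e^{-(1-\tau)L^2/24})^b\le2^{-b}$. Summing over $b>b_0$ proves (ii).

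For (iii), let $A^*=\{j\in S:g_j<0\}$. If $-\sum_Ag_j<k/5$, then \eqref{WA} and $3\sqrt u\le0.15\sqrt t$ give
\[
W(A,\emptyset)\le e^{2k-0.04\sqrt t\,kL}\,W(A^*,\emptyset).
\]
The $\E'$-expectation of the posterior probability in (iii) is therefore at most $2^ke^{7k/2-0.04\sqrt t\,kL}=o(1)$.
\end{proof}

\begin{lemma}\label{hot}
For $t<1$ and all sufficiently small $\alpha$, we have $\mathcal E(\alpha,t)\ge(1-t)^2/100$.
\end{lemma}

\begin{proof}
Let $Q_j$ be uniform on $\{0,L\}$ for $j\in S$, and let $Q_j=\delta_0$ otherwise. Then $a_Q=\beta_0/2$. On the event \eqref{good}, up to errors of size $CN/L$,
\[
D(Q\|\Pi)=\frac{uN}4,\qquad\|y-Xa_Q\|^2=\Big(t+\frac u4\Big)N,\qquad v_Q=\frac{uN}4.
\]
By Lemma~\ref{structure}(i), with high probability
\[
\frac{T_1(y)-\ln Z_1(y)}N\ge\frac12\Big[\frac u4-\ln\Big(1+\frac u4\Big)\Big]-\frac CL\ge\frac{u^2}{80}-\frac CL.
\]
The last step uses $x-\ln(1+x)\ge x^2/(2+2x)$ and $u<1$. Take $u=0.9(1-t)$ and $L$ large.
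\end{proof}

\subsection{Failure of Overlap Concentration}

We keep the prior \eqref{params}. The noise forces the total posterior variance to be at least of order $N/L$. We will see that overlap concentration would force it to be $O(N/L^{3/2})$.

\begin{proof}[Proof of Theorem~\ref{rsb}]
Choose $u\le t/400$ with $t+u<1$, and take $\ell=L^2/2$. Multiplying the working variance by a factor close to one, and rescaling, divides $(L^2,t,u)$ by that factor. This preserves \eqref{params} and the conditions on $(t,u)$. It therefore suffices to prove the conclusion under \eqref{params}, for large $L$.

Let $a=\langle\beta\rangle$ and $d=\beta-a$, and put
\[
\Sigma:=\langle dd^\top\rangle,\qquad v:=\tr\Sigma,\qquad w:=\tr(X\Sigma X^\top).
\]
The posterior variance of $R_{12}$ is $(\tr\Sigma^2+2a^\top\Sigma a)/p^2\ge\|\Sigma\|^2/p^2$. Suppose, for a contradiction, that $\E\|\Sigma\|^2=o(p^2)$ along a subsequence, and restrict to it.

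Below, $L$ is fixed, and $o(\cdot)$ and $O(\cdot)$ may depend on it. The coordinates of $\beta$ are bounded, and $\|X\|$ and $\|z\|/\sqrt N$ have bounded moments of all orders. Hence events of vanishing probability contribute only $o(p)$ to the expectations below. Since $\beta_j^2=L\beta_j$, we have
\begin{align}\label{linear}
\|d\|^2-v=(L\mathbf 1-2a)^\top d.
\end{align}

\emph{Step 1: a lower bound on $\E w$.}
The Jacobian of $a$ with respect to $z$ is $\sqrt t\,\Sigma X^\top$. Gaussian integration by parts in $z$, together with $\E g^\top\beta_0=0$, gives
\[
\sqrt t\,\E w=\E\,g^\top a=L\,\E\Big\langle-\sum_{j\in A}g_j+\sum_{j\in B}g_j\Big\rangle.
\]
We have $\ln(ep/b_0)\le CL^2$. A union bound therefore shows that, with high probability, $|\sum_Bg_j|\le Cb_0L$ for all $B$ with $|B|\le b_0$. Lemma~\ref{structure}(ii) and (iii) now give
\begin{align}\label{wlow}
\E w\ge cN/L\qquad\text{for large }p.
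\end{align}

\emph{Step 2: an upper bound on $\E(v-w)$.}
Consider the vectors $\eta\in\{0,\pm L\}^p$ with at most $2b_0$ nonzero entries outside $S$. On the event \eqref{good} they satisfy $\|\eta\|^2\le N$. We claim that, with high probability, all of them satisfy
\begin{align}\label{rip}
\big|\|X\eta\|^2-\|\eta\|^2\big|\le\|\eta\|^2\Big(\frac{\|\eta\|^2}{8N}+L^{-3/2}\Big)\le\frac{\|\eta\|^2}4.
\end{align}

Condition on $S$, let $m_0=\lceil NL^{-7/2}\rceil$, and let $m_0\le m\le k+2b_0$. Since $k/m_0\le L^{3/2}$ and $b_0\ln(ep/b_0)\le m_0$, at most $e^{Cm\ln L}$ of these vectors have $m$ or fewer nonzero entries. We have $\mathbb P(|\chi_N^2/N-1|>\epsilon)\le2e^{-N\epsilon^2/8}$ for $\epsilon\le1$. By a union bound, with high probability and simultaneously for all $m$, each such nonzero vector satisfies
\[
\Big|\frac{\|X\eta\|^2}{\|\eta\|^2}-1\Big|\le C\sqrt{\frac{m\ln L}N}\le\frac{mL^2}{8N}.
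\]
The last step holds for large $L$ because $m/N\ge L^{-7/2}$. Taking $m$ to be the larger of $m_0$ and the number of nonzero entries of $\eta$ proves \eqref{rip}.

By Lemma~\ref{structure}(ii), we may apply \eqref{rip} to $\eta=\beta^1-\beta^2$. Here $\langle\|\eta\|^2\rangle=2v$ and $\langle\|X\eta\|^2\rangle=2w$. From \eqref{linear} and $\tr\Sigma^2\le v\|\Sigma\|$ we also get $\langle\|\eta\|^4\rangle=4v^2+O(p\|\Sigma\|)$. Thus
\begin{align}\label{vw}
\E(v-w)\le\frac{\E v^2}{4N}+L^{-3/2}\,\E v+o(p),\qquad\E\Big(|w-v|-\frac v4\Big)_+=o(p).
\end{align}

\emph{Step 3: an identity for $\E(v-w)$.}
Put $r=y-Xa$ and $e=a-\beta_0$. With $\beta_0$ and $z$ fixed, the derivative of $-\frac12\|y-X\beta\|^2$ with respect to $X_{\mu i}$ is $f_{\mu i}:=(r-Xd)_\mu(e+d)_i$. Hence
\[
\frac{\partial\Sigma_{ij}}{\partial X_{\mu i}}=\langle d_id_jf_{\mu i}\rangle-\Sigma_{ij}\langle f_{\mu i}\rangle.
\]
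Integrating by parts in the first factor of $w=\sum_{\mu,i,j}X_{\mu i}X_{\mu j}\Sigma_{ij}$, we obtain
\[
\E(w-v)=\frac1N\E\Big[\big\langle\|d\|^2\,r^\top Xd-\|Xd\|^2\,e^\top d-\|Xd\|^2\|d\|^2\big\rangle+\tr(X\Sigma^2X^\top)\Big].
\]

Use \eqref{linear} to replace $\|d\|^2$ by $v+(L\mathbf 1-2a)^\top d$ in the third term. This produces the main term $-vw$. To bound the others, use $\|d\|^2\le L^2p$ and $\langle|h^\top d|\rangle\le\|h\|\|\Sigma\|^{1/2}$ for $h\in\{X^\top r,\,e,\,L\mathbf 1-2a\}$. The trace is at most $L^2p\|X\|^2\|\Sigma\|$. All these terms have expectation $o(p^2)$. With the second part of \eqref{vw}, we get
\[
\E(v-w)=\frac{\E[vw]}N+o(p)\ge\frac{3\,\E v^2}{4N}-o(p).
\]

Comparing with the first part of \eqref{vw} gives $(\E v)^2/(2N)\le L^{-3/2}\E v+o(p)$. Hence $\limsup\E v/N\le2L^{-3/2}$. On the other hand, \eqref{wlow} and \eqref{vw} give $\liminf\E v/N\ge4c/(5L)$. For large $L$ this is a contradiction.
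\end{proof}

\section{CONCLUSION}

For the spherical prior, the TAP formula holds even when the temperature is separated from the noise level. Over all compactly supported i.i.d.\ priors and all sampling ratios, it holds only on the Nishimori line. Off the line, its error per observation is asymptotically at most the relative entropy between the two noise laws. For cold posteriors with $\alpha<1$, this bound cannot be lowered.

Several questions remain. On the hot side we have found only the order of $\mathcal E(\alpha,t)$, and only for small $\alpha$. We have no lower bound for $\alpha\ge1$. Our priors also depend on $(\alpha,t)$, so the theorems do not describe the set of temperatures at which the formula holds for a given prior.

\newpage
\appendix
\begin{center}
\LARGE\textbf{Supplementary Materials}
\end{center}

\section{PROOF OF THEOREM~\ref{sphere}}\label{app}

We use the ridge domination argument of \citet{yuliu}, with a penalty adjusted to the mismatch.

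\emph{Choice of the penalty.}
For $\eta>0$, the posterior under the working prior $\mathcal N(0,\eta^{-1}I_p)$ is $\mathcal N(a_\eta,\Sigma_\eta)$. Here $\Sigma_\eta=(\eta I+X^\top X/\Delta)^{-1}$, and $a_\eta$ maximizes
\[
\mathcal R(a):=-\frac{\|y-Xa\|^2}{2\Delta p}-\frac{\eta\|a\|^2}{2p}.
\]
Let $\nu$ be the Marchenko--Pastur limit of the spectrum of $X^\top X$. In probability,
\[
\frac{\tr\Sigma_\eta}p\to V:=\int\frac\Delta{s+\Delta\eta}\,\nu(ds),\qquad\frac{\|a_\eta\|^2}p\to q:=\int\frac{s^2+\Delta_*s}{(s+\Delta\eta)^2}\,\nu(ds).
\]
The second limit follows from the concentration of quadratic forms in $(\beta_0,z)$. The Marchenko--Pastur equation reads $1/V=\eta+\alpha/(\alpha\Delta+V)$. The quantity
\[
q+V-1=\int\frac{(\Delta_*+\Delta-2\Delta\eta)s+\Delta^2\eta(1-\eta)}{(s+\Delta\eta)^2}\,\nu(ds)
\]
is continuous in $\eta$, positive for small $\eta$ and negative for large $\eta$. Fix $\eta>0$ with $q+V=1$.

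\emph{The TAP maximum.}
The functional in \eqref{sph} equals $\mathcal R(a)+\eta/2+\psi(1-\|a\|^2/p)$, where
\[
\psi(x):=\frac12\ln x-\frac\alpha2\ln\Big(1+\frac x{\alpha\Delta}\Big)-\frac{\eta x}2.
\]
The function $2x\psi'(x)=1-\alpha x/(\alpha\Delta+x)-\eta x$ is decreasing and vanishes at $V$. So $V$ maximizes $\psi$. Since $a_\eta$ maximizes $\mathcal R$ and $1-\|a_\eta\|^2/p\to V$, the supremum in \eqref{sph} equals
\begin{align}\label{value}
\mathcal R(a_\eta)+\frac\eta2+\psi(V)+o_P(1).
\end{align}

\emph{The free energy.}
The limit of $\frac1p\ln\det\Sigma_\eta$ is $2\psi(V)+1$. Indeed, as functions of $\eta$, both have derivative $-V$, and both equal $-\ln\eta+o(1)$ as $\eta\to\infty$. The free energy under the Gaussian working prior is therefore
\[
F^G_p=\mathcal R(a_\eta)+\frac1{2p}\ln\det(\eta\Sigma_\eta)=\mathcal R(a_\eta)+\psi(V)+\frac{1+\ln\eta}2+o_P(1).
\]

Fix $\epsilon>0$. Since $q+V=1$ and $\|\Sigma_\eta\|\le1/\eta$, the Gaussian posterior gives mass $1-o_P(1)$ to the shell $\{|\|\beta\|^2/p-1|\le\epsilon\}$. The Gaussian prior gives this shell mass $\exp\{-\frac p2\kappa(\eta)+O(\epsilon p)+o(p)\}$. Radial projection maps the prior conditioned on the shell to $\Pi$. With high probability it changes $\|y-X\beta\|^2$ by $O(\epsilon p)$, uniformly on the shell. Letting $\epsilon\to0$ gives $F_p=F_p^G+\frac12\kappa(\eta)+o_P(1)$, which is \eqref{value}. \qed

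\end{document}
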